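# A Linear-Flow Proof of Convergence for Average-Reward Categorical Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Categorical temporal-difference learning in the average-reward setting updates a family of laws and a gain estimate along one Markov trajectory. Kaya, Pourghani, Gupta and Hashemi proved that this coupled recursion converges almost surely for step-size exponents above $4/5$. They also proved an expected residual bound of order $\tilde O(k^{-1/10})$. Their argument rests on the general theory of inexact and stochastic Krasnosel'skiĭ–Mann iterations. We give a short, self-contained proof that uses none of this theory. At the true gain the mean-field map is a matrix, so its flow is a Poisson average of matrix powers. The variance of the Poisson law bounds the residual of the flow, and one variation-of-constants formula then gives both the limit and the rate. The same proof covers known gain under i.i.d. and Markovian sampling. It also lowers the threshold $4/5$ to $2/3$ and improves the attainable rate to $O(k^{-1/6})$, with constants that involve no spectral gap of the projected operator.

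## 1 Introduction

Average-reward policy evaluation has no discount factor to make its Bellman operator contract. Kaya, Pourghani, Gupta and Hashemi [1] constructed a categorical distributional operator $\mathcal G$ for this setting, which is non-expansive and may have many fixed points. Their main theorem [1, Theorem 21, "Coupled recursion Markovian convergence"] concerns a temporal-difference (TD) recursion that learns a fixed point of $\mathcal G$ while estimating the gain. It asserts almost-sure (a.s.) convergence to a single fixed point, together with last-iterate bounds on the residual and the gain error.

The known proof has several layers. The recursion is first shown to be non-expansive in a product metric and is extended to the whole space. The Markovian stochastic approximation (SA) theorems of Blaser and Zhang [2] are then applied. These rely, through [3], on the inexact Krasnosel'skiĭ–Mann (KM) estimate of [4], which extends the solution of the Baillon–Bruck conjecture [5]. A further analysis handles a two-phase step size.

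This machinery is built for nonlinear maps, whereas $\mathcal G$ is linear. Linearity alone does not settle the matter, for three reasons:

- The update is nonlinear in the gain estimate.
- The mean-field matrix can be singular.
- The usual bounds for linear SA contain a spectral gap, on which the constants of [1] do not depend.

We deal with all three by comparing the recursion with the flow $e^{\tau A}$, where $A=h-I$ and $h$ is the mean-field matrix at the true gain. For a Poisson variable $N$ of mean $\tau$,
$$
e^{\tau A}=\mathbb E\bigl[h^N\bigr],\qquad Ae^{\tau A}=\mathbb E\bigl[(N/\tau-1)\,h^N\bigr].
$$
Since $\mathbb E|N/\tau-1|\le\tau^{-1/2}$, the residual of the flow decays like $\tau^{-1/2}$ whatever the gap. This observation replaces the KM theory.

**Contributions.**

1. We prove the main theorem of [1] in full, including its own two-phase schedule and the stated dependence of its constant (Corollary 6). The proof uses three elementary lemmas, all proved here. It invokes no SA theorem, fixed-point theorem or martingale convergence theorem.
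2. The same argument gives the two known-gain theorems [1, Theorems 15 and 16]. The non-expansiveness theorem and the existence of fixed points [1, Theorem 7 and Corollary 8] are obtained along the way.
3. Under Markovian sampling we obtain a.s. convergence for every exponent in $(2/3,1]$. The single-phase step size $(k+1)^{-2/3}$ attains the residual rate $O(k^{-1/6})$ (Theorem 5).

## 2 Related work

The operator and the recursions are due to [1], where the linearity of $\mathcal G$ is used to study Abel limits but not in the SA analysis. The Cramér geometry of categorical projection goes back to Rowland et al. [6]. The inequalities of Lemma 1 are known from [1, 6], and we derive them from a single formula.

We keep two devices from the earlier proof: subtracting an averaged noise sequence, as in Bravo and Cominetti [3], and the Poisson-equation decomposition of Markovian noise [7, 2]. In particular, the expectation bound in Lemma 4 is a version of the "Markovian averaged noise" lemma of [1], with a shorter proof.

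The $\tau^{-1/2}$ estimate for the flow is classical in operator theory, and the variance computation is the one in Chernoff's $\sqrt n$ lemma [8]. Baillon, Cominetti and Vaisman [9] treat noiseless affine KM iterations in a similar spirit, through sums of Bernoulli variables. Comparison with a flow is the idea of the ODE method [7]. Tamizholi, Chandak and Singh [10] use restarted noiseless trajectories on the window $[k/2,k]$, for Euclidean norms and martingale noise. Instance-dependent rates for singular linear TD appear in [11], and [12] obtains faster rates for a different, anchored algorithm. Our contribution is to show that the classical flow estimate suffices for the whole coupled theorem.

## 3 Preliminaries

**Sampling.** A fixed policy in a finite MDP induces a Markov chain on a finite set $\mathcal S$. We assume that this chain is irreducible, with stationary law $\mu$. For $y=(s,r,s')$, let $K(y)$ be the probability that a step from $s$ gives reward $r\in[0,1]$ and successor $s'$. The set $\mathcal Y:=\{y:K(y)>0\}$ is finite, and the gain is $\bar r:=\sum_y\mu_sK(y)\,r$.

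Given a law $\rho$ on $\mathcal S$ with $\rho_{\min}:=\min_i\rho_i>0$, put $\nu(y):=\rho_sK(y)$. There are two sampling models.

- *Markovian:* $Y_k=(S_k,R_k,S_{k+1})$ follows one trajectory from any initial law, and $\rho=\mu$.
- *I.i.d.:* the $Y_k$ are independent with law $\nu$.

In both, $(Y_k)$ is an irreducible chain on $\mathcal Y$ with stationary law $\nu$, viewed as a row vector. Let $Q$ be its kernel. The centered fundamental matrix $Z:=(I-Q+\mathbf 1\nu)^{-1}-\mathbf 1\nu$ satisfies
$$
(I-Q)Z=I-\mathbf 1\nu. \tag{1}
$$
Its largest absolute row sum, denoted $\kappa$, is the Poisson constant of [1]. Under i.i.d. sampling $Z=I-\mathbf 1\nu$, so $\kappa\le2$.

**Categorical laws.** Fix atoms $\theta_1<\dots<\theta_d$ with constant spacing $\varsigma$, and fix $\lambda\ge\varsigma^{-1/2}$. Let $\Delta$ be the set of families $p=(p_i)_{i\in\mathcal S}$ of probability vectors in $\mathbb R^d$. Let $W$ be the linear span of $\Delta$. The differences of points of $\Delta$ span the subspace $V\subset W$ of families whose blocks each sum to zero.

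For $u\in\mathbb R^d$ and $l\in\mathbb Z$, put $F_l(u):=\sum_{j\le l}u_j$, where $u_j:=0$ for $j\notin\{1,\dots,d\}$. Define
$$
|u|_{\mathrm C}^2:=\varsigma\sum_{l=1}^{d-1}F_l(u)^2,\qquad
\|v\|:=\max_i|v_i|_{\mathrm C},\qquad
\|v\|_2^2:=\sum_i|v_i|_{\mathrm C}^2 .
$$
On $V$, both $\|\cdot\|$ and $\|\cdot\|_2$ are norms, the second is Euclidean, and $\|\cdot\|\le\|\cdot\|_2$. The supremum-Cramér metric $\ell^\Theta_{\mathrm C,\infty}(p,q)$ of [1] is $\|p-q\|$. In this metric $\Delta$ has diameter $D:=\sqrt{\theta_d-\theta_1}$.

**Backups.** Let $L_b$ be the $d\times d$ matrix of "shift by $b$, then project". It moves the mass at $\theta_j$ to $\theta_j+b$ and splits it between the two neighboring atoms by linear interpolation. Mass outside the grid goes to the nearest endpoint.

For $y=(s,r,s')$ and $g\in\mathbb R$, let $H_g(y)$ be the linear map that replaces block $s$ of $p$ by $L_{r-g}\,p_{s'}$ and keeps the other blocks. The projected operator and the mean-field map are
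$$
(\mathcal G_gp)_i:=\sum_{r,s'}K(i,r,s')\,L_{r-g}\,p_{s'},\qquad
h_g:=\sum_y\nu(y)H_g(y).
$$
These maps are linear and preserve $\Delta$, hence also $V$ and $W$. Write $\mathcal G:=\mathcal G_{\bar r}$, $h:=h_{\bar r}$ and $A:=h-I$. Then $(Ap)_i=\rho_i(\mathcal Gp-p)_i$, so
$$
\rho_{\min}\|\mathcal Gp-p\|\le\|Ap\|\qquad(p\in\Delta). \tag{2}
$$

## 4 The mean-field flow

We need two facts about the backups: they are non-expansive in the coefficients and Lipschitz in the gain.

**Lemma 1 (Backups).** *Let $g,g'\in\mathbb R$, $y\in\mathcal Y$, $v\in V$ and $p\in\Delta$. Then*
$$
\|H_g(y)v\|\le\|v\|,\qquad \|H_g(y)p-H_{g'}(y)p\|\le\lambda|g-g'|.
$$
*The same inequalities hold for $h_g$ and for $\mathcal G_g$. In particular, $\|Av\|\le2\|v\|$.*

The next lemma contains all the fixed-point theory that we use.

**Lemma 2 (Flow).** *Let $\Phi_\tau:=e^{\tau A}$. For $\tau>0$, $p\in\Delta$ and $v\in V$:*

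*(a) $\Phi_\tau p\in\Delta$ and $\|\Phi_\tau v\|\le\|v\|$.*

*(b) $\|\Phi_\tau p-p-\tau Ap\|\le D\tau^2$.*

*(c) $\|A\Phi_\tau p\|\le D/\sqrt\tau$ and $\|A\Phi_\tau v\|\le\|v\|/\sqrt\tau$.*

*(d) As $\tau\to\infty$, $\Phi_\tau$ converges on $W$ to a linear map $\Phi_\infty$ with $A\Phi_\infty=0$.*

By (a), (d) and (2), $\Phi_\infty p$ is a fixed point of $\mathcal G$ in $\Delta$. The value of $\bar r$ plays no role in the lemma, so every $\mathcal G_g$ has a fixed point. Both lemmas are proved in Appendix A.

## 5 The recursion with known or unknown gain

Starting from $p_0\in\Delta$ and $g_0\in[0,1]$, the *coupled recursion* is
$$
p_{k+1}=(1-\alpha_k)p_k+\alpha_kH_{g_k}(Y_k)p_k,\qquad
g_{k+1}=(1-\alpha_k)g_k+\alpha_kR_k. \tag{3}
$$
The *centered recursion* is the first equation with $g_k\equiv\bar r$. One condition covers both the fixed-exponent and the two-phase schedules of [1].

**Definition 3.** Let $\frac12<a\le1$ and $c\ge1$. Step sizes $\alpha_k\in(0,1]$ are *$(a,c)$-regular* if $\alpha_0=1$, the sequence $(k+1)\alpha_k$ is non-decreasing, and $c^{-1}\le(k+1)^a\alpha_k\le c$ for all $k$.

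From now on the step sizes are $(a,c)$-regular. The symbols $\lesssim$ and $\gtrsim$ hide factors that depend **only on $a$ and $c$**. The next lemma is our only stochastic estimate. We apply it once to the gain and once to the coefficients.

**Lemma 4 (Running averages).** *Let $f_k$ be a function from $\mathcal Y$ to a Euclidean space, determined by $Y_0,\dots,Y_k$. Suppose that for a constant $B$ and all $k,y$,*
$$
|f_k(y)|\le B,\qquad |f_{k+1}(y)-f_k(y)|\le B\alpha_k .
$$
*Define $U_0:=0$ and $U_{k+1}:=(1-\alpha_k)U_k+\alpha_k\bigl(f_k(Y_k)-\nu f_k\bigr)$. Then $\mathbb E|U_k|\lesssim\kappa B\sqrt{\alpha_k}$. If $a>\frac23$, then also $U_k\to0$ a.s.*

**Theorem 5 (Convergence and residual bounds).** *Consider either of the following.*

- *The coupled recursion under Markovian sampling, with $M:=(1+\kappa)(D+\lambda)$.*
- *The centered recursion under either sampling model, with $M:=(1+\kappa)D$.*

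*If $a>\frac23$, then $(p_k,g_k)\to(p^\star,\bar r)$ a.s., where $p^\star\in\Delta$ is a random fixed point of $\mathcal G$. For every $a\in(\frac12,1]$ and all $k\ge1$,*
$$
\mathbb E\|\mathcal Gp_k-p_k\|\lesssim\frac{M}{\rho_{\min}}\Bigl(k^{-(1-a)/2}+k^{-(a-1/2)}\Bigr),
\qquad
\mathbb E|g_k-\bar r|\lesssim\kappa\,k^{-a/2}. \tag{4}
$$

*Proof sketch.* Subtracting the averaged noise from $p_k$ leaves a sequence in $\Delta$ that satisfies $x_{k+1}=\Phi_{\alpha_k}x_k+e_k$, with $\mathbb E\|e_k\|\lesssim M\alpha_k^{3/2}$. We unroll this linear recursion. For $a>\frac23$ the errors are summable, and Lemma 2(d) gives the limit term by term. Applying $A$ to the same sum and using Lemma 2(c) gives the rate. The full proof is in Appendix B.2. ∎

At $a=\frac23$ both residual terms in (4) equal $k^{-1/6}$. The main theorem of [1] is the following special case.

**Corollary 6 (Theorem 21 of [1]).** *Consider the coupled recursion under Markovian sampling.*

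*(i) Let $\alpha_k=(k+1)^{-a}$ with $a=\frac45+\epsilon\in(\frac45,1]$. Then $(p_k,g_k)\to(p^\star,\bar r)$ a.s., with $p^\star$ a fixed point of $\mathcal G$. The expected residual and the expected gain error are $O(k^{-1/10+\epsilon/2})$.*

*(ii) Fix $a_1\in(\frac45,1)$, and put $\varepsilon_1:=(5a_1-4)/10$ and $\kappa_1:=2^{\varepsilon_1}/\log2$. Let $T$ be the largest integer $k$ with $(k+1)^{\varepsilon_1}\le\kappa_1\log(k+1)$, and use*
$$
\alpha_k=\begin{cases}(k+1)^{-a_1},&k\le T,\\[2pt] (T+1)^{-a_1}\bigl(\tfrac{T+2}{k+1}\bigr)^{4/5},&k>T.\end{cases} \tag{5}
$$
*Put $\psi_k:=(k+1)^{-1/10}\min\{\kappa_1\log(k+1),(k+1)^{\varepsilon_1}\}$. Then for all $k\ge1$,*
$$
\mathbb E\|\mathcal Gp_k-p_k\|\le\frac{C}{\mu_{\min}}\,\psi_k,\qquad
\mathbb E|g_k-\bar r|\le\frac C\lambda\,\psi_k,
$$
*where $C=C_{a_1}(1+\kappa)(D+\lambda)$ and $C_{a_1}$ depends only on $a_1$.*

As in [1], the constant depends only on $a_1$, the Poisson constant, and the diameter $D+\lambda$ of the product space. Appendix B proves the results of this section and also derives the two known-gain theorems.

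## 6 Conclusion

The convergence guarantees of [1] follow from a variance bound for the Poisson law, a bound on running averages, and variation of constants. Known and unknown gain, both sampling models and all the step-size schedules are handled by one argument. That argument needs the mean-field map to be linear at the true gain. It therefore does not replace [2, 3] for general non-expansive maps, and it does not address control. We make no claim that the exponents $2/3$ and $1/6$ are optimal.

## A Proofs of Section 4

### A.1 Proof of Lemma 1

Write $b=(n+\beta)\varsigma$ with $n\in\mathbb Z$ and $\beta\in[0,1]$. The matrix $L_b$ sends index $j$ to $j+n$ and $j+n+1$ with weights $1-\beta$ and $\beta$, and then clips the index to $\{1,\dots,d\}$. For $1\le l\le d-1$, clipping does not affect whether an index is at most $l$. Hence
$$
F_l(L_bu)=(1-\beta)F_{l-n}(u)+\beta F_{l-n-1}(u),\qquad 1\le l\le d-1. \tag{6}
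$$

If $u$ sums to zero, then $F_j(u)=0$ for $j\notin\{1,\dots,d-1\}$. So (6) and the triangle inequality give $|L_bu|_{\mathrm C}\le|u|_{\mathrm C}$.

If $u$ is a probability vector, then (6) is continuous and piecewise affine in $b$, with slope $-u_{l-n}/\varsigma$. Since $\sum_ju_j^2\le1$, this gives $|L_bu-L_{b'}u|_{\mathrm C}\le\varsigma^{-1/2}|b-b'|$.

Apply these two bounds in each block. This proves the claims for $H_g(y)$ and, by convexity of the norm, for $h_g$ and $\mathcal G_g$. ∎

### A.2 Proof of Lemma 2

Let $N$ be Poisson with mean $\tau$. The exponential series and its derivative in $\tau$ give
$$
\Phi_\tau=\sum_{n\ge0}\frac{e^{-\tau}\tau^n}{n!}\,h^n=\mathbb E\bigl[h^N\bigr],\qquad
A\Phi_\tau=\mathbb E\bigl[(N/\tau-1)\,h^N\bigr].
$$

(a) Every power of $h$ preserves the compact convex set $\Delta$ and is non-expansive on $V$. The same is therefore true of $\mathbb E[h^N]$.

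(b) The second derivative of $\tau\mapsto\Phi_\tau p$ is $\Phi_\tau A^2p$. Since $Ap=hp-p\in V$, its norm is at most $2\|Ap\|\le2D$. Apply Taylor's formula.

(c) We have $\mathbb E|N/\tau-1|\le\sqrt{\operatorname{Var}N}/\tau=\tau^{-1/2}$, which gives the bound for $v$. Since $\mathbb E[N/\tau-1]=0$, we may replace $h^Np$ by $h^Np-p$ in the formula for $A\Phi_\tau p$. This vector has norm at most $D$, which gives the bound for $p$.

(d) By (c), $\Phi_\tau Ap=A\Phi_\tau p\to0$ for $p\in\Delta$, so $\Phi_\tau\to0$ on $AW$. On $W\cap\ker A$ we have $\Phi_\tau=I$. These two subspaces of $W$ therefore meet only in $0$, and by rank–nullity their direct sum is $W$. So $\Phi_\tau$ converges on $W$ to the projection onto $W\cap\ker A$ along $AW$. ∎

## B Proofs of Section 5

### B.1 Proof of Lemma 4

Fix $k$ and unroll the recursion:
$$
U_{k+1}=\sum_{t=0}^kw_t\bigl(f_t(Y_t)-\nu f_t\bigr),\qquad w_t:=\alpha_t\prod_{j=t+1}^k(1-\alpha_j).
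$$
The weights sum to $1$. Regularity gives $\alpha_{t+1}\ge\frac1{t+2}$, and hence $\alpha_t(1-\alpha_{t+1})\le\frac{t+1}{t+2}\alpha_t\le\alpha_{t+1}$. So $w_t$ is non-decreasing in $t$, and $\sum_tw_t^2\le w_k=\alpha_k$.

Put $u_t:=w_tZf_t$ for $0\le t\le k$, and $u_{-1}:=u_{k+1}:=0$. By (1), the $t$-th term of $U_{k+1}$ is $u_t(Y_t)-(Qu_t)(Y_t)$. Therefore
$$
U_{k+1}=\sum_{t=0}^k\bigl(u_t(Y_{t+1})-(Qu_t)(Y_t)\bigr)+\sum_{t=0}^{k+1}(u_t-u_{t-1})(Y_t).
$$
The terms of the first sum are martingale differences with second moments at most $(\kappa Bw_t)^2$. By orthogonality, this sum has expected norm at most $\kappa B\sqrt{\alpha_k}$.

For $1\le t\le k$ we have $|u_t-u_{t-1}|\le\kappa B\,(w_t-w_{t-1}+w_{t-1}\alpha_{t-1})$ pointwise. The two end terms are at most $\kappa Bw_0$ and $\kappa Bw_k$. By telescoping and Cauchy–Schwarz, the second sum has norm at most
$$
\kappa B\Bigl(2w_k+\sum_{t<k}w_t\alpha_t\Bigr)\le\kappa B\sqrt{\alpha_k}\,\Bigl(2+\Bigl(\sum_{t\ge0}\alpha_t^2\Bigr)^{1/2}\Bigr).
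$$
Since $a>\frac12$ and $\alpha_k\le2\alpha_{k+1}$, we obtain $\mathbb E|U_{k+1}|\lesssim\kappa B\sqrt{\alpha_{k+1}}$.

Now let $a>\frac23$. Then $\sum_k\alpha_k|U_k|$ has finite expectation, so it is finite a.s. Also $|U_k|\le2B$, so $|U_{k+1}-U_k|\le4B\alpha_k$ and
$$
\bigl||U_{k+1}|^2-|U_k|^2\bigr|\le8B\alpha_k|U_k|+16B^2\alpha_k^2 .
$$
The right side is a.s. summable, so $|U_k|$ converges. Its limit is $0$, because $\sum_k\alpha_k=\infty$ while $\sum_k\alpha_k|U_k|<\infty$. ∎

### B.2 Proof of Theorem 5

We write the proof for the coupled recursion. For the centered recursion, $g_k\equiv\bar r$ and every term containing $\lambda$ is absent.

**Removing the noise.** Define a sequence in $\Delta$ by
$$
x_0:=p_0,\qquad x_{k+1}:=(1-\alpha_k)x_k+\alpha_kh_{g_k}p_k .
$$
We apply Lemma 4 twice.

First take $f_k(s,r,s'):=r$ and $B=1$. Since $\nu f_k=\bar r$ and $\alpha_0=1$, we have $U_k=g_k-\bar r$ for $k\ge1$. This proves both claims about the gain.

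Next take $f_k(y):=H_{g_k}(y)p_k-p_k$, with values in $(V,\|\cdot\|_2)$. Then $U_k=p_k-x_k$. For $y=(s,r,s')$, all the vectors $f_k(y)$ vanish outside block $s$, and the two norms agree on such vectors. Thus $\|f_k(y)\|_2\le D$, and Lemma 1 gives
$$
\|f_{k+1}(y)-f_k(y)\|_2\le2\|p_{k+1}-p_k\|+\lambda|g_{k+1}-g_k|\le(2D+\lambda)\alpha_k .
$$
So $B=2D+\lambda$ is admissible.

Put $\delta_k:=\|p_k-x_k\|+\lambda|g_k-\bar r|$, and note that $\delta_0\le\lambda$. The two applications show that
$$
\mathbb E\,\delta_k\lesssim M\sqrt{\alpha_k}\quad\text{for all }k\ge0,\qquad \delta_k\to0\ \text{ a.s. if }a>\tfrac23. \tag{7}
$$

**Variation of constants.** Let $e_k:=x_{k+1}-\Phi_{\alpha_k}x_k\in V$. Then
$$
e_k=\alpha_k\bigl[(h_{g_k}-h)p_k+h(p_k-x_k)\bigr]-\bigl[\Phi_{\alpha_k}x_k-x_k-\alpha_kAx_k\bigr].
$$
Lemmas 1 and 2(b) give $\|e_k\|\le\alpha_k\delta_k+D\alpha_k^2$. Hence, by (7),
$$
\mathbb E\|e_k\|\lesssim M\alpha_k^{3/2}. \tag{8}
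$$
Put $\tau_k:=\sum_{t<k}\alpha_t$, so that $\tau_k\to\infty$. For $0\le n\le k$, the definition of $e_k$ unrolls to
$$
x_k=\Phi_{\tau_k-\tau_n}x_n+\sum_{t=n}^{k-1}\Phi_{\tau_k-\tau_{t+1}}e_t. \tag{9}
$$

**The limit.** Let $a>\frac23$. By (8), $\sum_t\|e_t\|<\infty$ a.s. Take $n=0$ in (9). By Lemma 2(a) and (d), the $t$-th summand has norm at most $\|e_t\|$ and tends to $\Phi_\infty e_t$ as $k\to\infty$. Dominated convergence for series gives
$$
x_k\longrightarrow p^\star:=\Phi_\infty\Bigl(p_0+\sum_{t\ge0}e_t\Bigr)\quad\text{a.s.}
$$
Here $p^\star\in\Delta$ because $\Delta$ is closed. Moreover $Ap^\star=0$, so $\mathcal Gp^\star=p^\star$ by (2). By (7), $p_k$ has the same limit.

**The rate.** Fix $k\ge1$, and put $n:=\lfloor k/2\rfloor$ and $\alpha:=k^{-a}$. For $n\le t\le k$ we have $k/2\le t+1\le2k$, so $\alpha\lesssim\alpha_t\lesssim\alpha$. Consequently $\tau_k-\tau_{k-j}\gtrsim j\alpha$ for $1\le j\le k-n$, and in particular $\tau_k-\tau_n\gtrsim k\alpha$.

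Apply $A$ to (9). Bound the last summand by $\|Ae_{k-1}\|\le2\|e_{k-1}\|$, and all other terms by Lemma 2(c). With (8), this gives
$$
\mathbb E\|Ax_k\|\lesssim\frac{D}{\sqrt{k\alpha}}+M\alpha^{3/2}\Bigl(1+\sum_{j=1}^k\frac1{\sqrt{j\alpha}}\Bigr)
\lesssim M\Bigl(\frac1{\sqrt{k\alpha}}+\alpha\sqrt k\Bigr).
$$
Finally, $\|Ap_k\|\le\|Ax_k\|+2\delta_k$, and $\mathbb E\,\delta_k\lesssim M\sqrt\alpha\le M\alpha\sqrt k$ because $k\alpha\ge1$. Substituting $\alpha=k^{-a}$ and using (2) proves (4). ∎

### B.3 Proof of Corollary 6

(i) The schedule $(k+1)^{-a}$ is $(a,1)$-regular. The slowest power in (4) is $k^{-(1-a)/2}=k^{-1/10+\epsilon/2}$.

(ii) In (5), the sequence $(k+1)\alpha_k$ increases within each phase. It also increases at the switch, where $\alpha_{T+1}=\alpha_T$. The sequence $(k+1)^{4/5}\alpha_k$ is constant for $k>T$, and $T$ depends only on $a_1$. So (5) is $(\frac45,c)$-regular, with $c$ depending only on $a_1$.

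Since $\kappa\le M/\lambda$, the bounds (4) give both inequalities with $(k+1)^{-1/10}$ in place of $\psi_k$. This suffices, because the minimum in $\psi_k$ is at least $1$ for $k\ge1$. ∎

**Remark 7 (Known gain).** The same two paragraphs, applied to the centered recursion, prove [1, Theorem 16]. The i.i.d. schedule of [1, Theorem 15] switches from $(k+1)^{-a_1}$, where $\frac23<a_1<1$, to the larger step $(k+1)^{-2/3}$, at a time that depends only on $a_1$. It is therefore $(\frac23,c)$-regular, with $c$ depending only on $a_1$. Since $\kappa\le2$, Theorem 5 gives that theorem too, without its logarithmic factor and without its dependence on $|\mathcal S|$ in the constant.

**Remark 8 (The endpoint $a=1$).** The appendix of [1] also records the rate $(\log k)^{-1/2}$ for $a=1$. To recover it for $k\ge2$, take $n=\lfloor\sqrt k\rfloor$ in (9), so that $\tau_k-\tau_n\gtrsim\log k$. After applying $A$, bound each summand by $2\|e_t\|$. This gives $\mathbb E\|Ap_k\|\lesssim D(\log k)^{-1/2}+Mn^{-1/2}\lesssim M(\log k)^{-1/2}$.
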